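\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{From complementarity to a zero product:\\ A short proof of the simplex--sphere correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Squaring each coordinate maps the unit sphere onto the standard simplex. Li, McKenzie and Yin proved that, for every twice continuously differentiable objective, second-order KKT points on the two sets correspond under this map. We derive their theorem from one observation: complementary slackness makes the Hessian on the sphere a sum of two matrices whose product is zero. A one-line factorization then gives both implications together, without testing the Hessian on specially chosen directions. The same factorization handles non-degenerate points and general smooth constraints.
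\end{abstract}

\section{Introduction}

Let $f$ be twice continuously differentiable near the standard simplex $\Delta_n=\{x\in\R^n : x\ge 0,\ 1_n^\top x=1\}$. We study
\begin{equation}
\operatorname*{minimize}_{x\in\Delta_n}\ f(x). \tag{$\mathrm{P}$}\label{P}
\end{equation}
The \emph{Hadamard parametrization} $x=z\odot z$, where $\odot$ is the entrywise product, maps the unit sphere $\mathcal S_{n-1}$ onto $\Delta_n$. In fact $z\odot z\in\Delta_n$ exactly when $z\in\mathcal S_{n-1}$. It therefore turns \eqref{P} into
\begin{equation}
\operatorname*{minimize}_{z\in\mathcal S_{n-1}}\ g(z):=f(z\odot z). \tag{$\mathrm{Q}$}\label{Q}
\end{equation}
The main theorem of \citet[Theorem~1]{LMY} compares the Karush--Kuhn--Tucker (KKT) points of these problems.

\begin{theorem*}[informally stated]
The second-order KKT points of \eqref{Q} are exactly the entrywise square roots, with arbitrary signs, of the second-order KKT points of \eqref{P}.
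\end{theorem*}

What needs explaining is how one positivity condition can do the work of two. On the simplex, both the multipliers and the curvature along the current face must be nonnegative. On the sphere there is only a curvature condition. We write the first two conditions as $B\succeq0$ and $C\succeq0$, in such a way that the third is $B+C\succeq0$. Complementary slackness gives $BC=0$, so
\begin{equation}
I+t(B+C)=(I+tB)(I+tC)\qquad\text{for all }t\in\R. \label{eq:factor}
\end{equation}
Thus $B+C$ has a negative eigenvalue exactly when $B$ or $C$ does, which is the theorem. Section~\ref{sec:landscape} gives the details, using only the chain rule and elementary linear algebra.

\paragraph{Notation}
We write $[x]_i$ for the entries of a vector, $1_n$ for the vector of ones, $e_i$ for the coordinate vectors, and $M\succeq0$ when the symmetric matrix $M$ is positive semidefinite. Throughout, $x=z\odot z$ and $Z=\diag(z)$. Until Section~\ref{sec:ext}, $z$ is an arbitrary point of $\mathcal S_{n-1}$.

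\paragraph{Hadamard Calculus}
The chain rule gives $\partial_i g(z)=2[z]_i\,\partial_i f(x)$. Differentiating once more, we have
\begin{equation}
\nabla g(z)=2Z\nabla f(x),\qquad \nabla^2g(z)=2\diag(\nabla f(x))+4Z\nabla^2f(x)Z. \label{eq:chain}
\end{equation}

\section{Prior and Related Work}

\paragraph{Squared variables}
That second-order conditions recover the signs of the multipliers is classical for squared slack variables \citep[Section~3.3.2]{Bertsekas}. \citet{BP} related second-order points on the simplex and the sphere for quadratic $f$, and \citet{LMY} did so for general $f$. \citet{LKB} determine when a general parametrization sends second-order points to first-order points. Analogues of the full equivalence are known for the orthant and for nonlinear programs \citep[Theorems~2.3 and~3.3]{DW}, for $\ell_1$ regularization \citep[Proposition~3.1]{OLPW}, for polyhedra \citep[Lemma~2]{TT}, and for products of simplices under more general entrywise maps \citep[Theorems~4.1--4.4]{KRSA}.

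\paragraph{Existing proofs}
The shortest proof we know is that of \citet[Theorem~2.3]{DW}, written for the orthant. Like those of \citet{LMY} and \citet{KRSA}, it treats the two implications separately and makes three positivity arguments. The first bounds the two terms of the Hessian from below. The second tests the Hessian on coordinate vectors outside the support of $x$, to find the signs of the multipliers. The third tests it on vectors with entries $[u]_i/[z]_i$ on the support and zero elsewhere, to find the curvature of $f$. For each test one must check that the unwanted term vanishes and, on the sphere, that the vector is tangent.

Identity \eqref{eq:factor} replaces all three arguments, as well as the separate analysis of directions used for non-degenerate points. We retain two ingredients of the earlier proofs: formula \eqref{eq:chain}, and the fact that $Z$ maps the tangent space of the sphere onto that of the face containing $x$.

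\paragraph{Matrices with zero product}
As linear algebra, \eqref{eq:factor} is old. It underlies the easy half of the Craig--Sakamoto theorem on independent quadratic forms; see \citet{Craig}. The appearance of multipliers as eigenvalues also has a precedent, in the transversal eigenvalues of replicator dynamics \citep{HS}. Our contribution is the use of \eqref{eq:factor} to prove the correspondence.

\section{Landscape Analysis}\label{sec:landscape}

We use the definitions of \citet[Section~4]{LMY}. Given $\lambda\in\R$, put
\[
\beta=\nabla f(x)-\lambda 1_n .
\]

\paragraph{KKT conditions on $x$}
If $\lambda$ is the multiplier of $1_n^\top x=1$, stationarity of the Lagrangian of \eqref{P} says that the multiplier of $x\ge0$ is $\beta$. So $x$ is a \emph{first-order KKT point} if, for some $\lambda$,
\begin{equation}
x\odot\beta=0\quad\text{and}\quad\beta\ge0. \label{eq:x1}
\end{equation}
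It is a \emph{second-order KKT point} if moreover\footnote{This is often called the weak second-order condition. The theorem fails for the stronger condition on the critical cone; see \citet[Section~4]{KRSA}.}
\begin{equation}
u^\top\nabla^2f(x)u\ge0\quad\text{for all }u\in U:=\{u : 1_n^\top u=0,\ [u]_i=0\text{ whenever }[x]_i=0\}. \label{eq:x2}
\end{equation}

\paragraph{KKT conditions on $z$}
The Lagrangian of \eqref{Q} is $g(z)-\lambda(\|z\|_2^2-1)$, and its derivatives follow from \eqref{eq:chain}. So $z$ is a \emph{first-order KKT point} if, for some $\lambda$,
\begin{equation}
z\odot\beta=0. \label{eq:z1}
\end{equation}
It is a \emph{second-order KKT point} if moreover
\begin{equation}
d^\top\big(2\diag(\beta)+4Z\nabla^2f(x)Z\big)d\ge0\quad\text{for all }d\perp z. \label{eq:z2}
\end{equation}

\paragraph{Strict saddle points}
In either problem the multiplier is unique, since summing the entries of $x\odot\beta=0$ gives $\lambda=x^\top\nabla f(x)$. A \emph{strict saddle} is a first-order KKT point that fails the second-order condition. A problem has the \emph{strict saddle property} if all its second-order KKT points are local minimizers.

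\begin{theorem}[\citealp{LMY}]\label{thm:main}
Let $z\in\mathcal S_{n-1}$ and $x=z\odot z$. Then $x$ is a second-order KKT point of \eqref{P} if and only if $z$ is a second-order KKT point of \eqref{Q}.
\end{theorem}

\begin{proof}
We compare the two sets of conditions for a fixed $\lambda$. As $x$ and $z$ have the same zero entries, $x\odot\beta=0$ is equivalent to $z\odot\beta=0$, so we may assume both. Let $P=I-zz^\top$ be the orthogonal projection onto $z^\perp$, and set
\[
B=2\diag(\beta),\qquad C=4PZ\,\nabla^2f(x)\,ZP .
\]
Our assumption says $Bz=0$, or equally $BZ=0$. Hence $BP=PB=B$ and $BC=0$.

The range of $Z$ consists of the vectors that vanish wherever $x$ does, and $1_n^\top Zd=z^\top d$, so the range of $ZP$ is $U$. The remaining conditions on $x$ therefore say that $B\succeq0$ and $C\succeq0$. Multiplying the matrix in \eqref{eq:z2} by $P$ on both sides, the remaining condition on $z$ says that $B+C\succeq0$.

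A symmetric matrix $M$ has no negative eigenvalue exactly when $I+tM$ is invertible for every $t>0$. Since $I+t(B+C)=(I+tB)(I+tC)$, this holds for $B+C$ if and only if it holds for both $B$ and $C$.
\end{proof}

For completeness we derive the consequences for minimizers, which include Corollaries~1 and~2 of \citet{LMY}. The arguments are standard.

\begin{corollary}
The point $z$ is a global (respectively, local) minimizer of \eqref{Q} exactly when $x$ is one of \eqref{P}. Hence the strict saddle property holds for both problems or for neither.
\end{corollary}

\begin{proof}
The global statement holds because squaring maps $\mathcal S_{n-1}$ onto $\Delta_n$. For the local one we may assume $z\ge0$, since sign changes preserve $g$ and the sphere. The entrywise square $\mathcal S_{n-1}\to\Delta_n$ and square root $\Delta_n\to\mathcal S_{n-1}$ are continuous, preserve objective values, and exchange $z$ and $x$. So there are points of smaller value arbitrarily near $z$ exactly when there are such points arbitrarily near $x$. The last claim now follows from Theorem~\ref{thm:main}.
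\end{proof}

\begin{corollary}
For convex $f$, the point $x$ minimizes \eqref{P} globally exactly when $z$ is a second-order KKT point of \eqref{Q}.
\end{corollary}

\begin{proof}
Convexity makes \eqref{eq:x2} automatic, so by Theorem~\ref{thm:main} it suffices to show that \eqref{eq:x1} characterizes minimizers. If \eqref{eq:x1} holds, then $f(y)-f(x)\ge\nabla f(x)^\top(y-x)=\beta^\top y\ge0$ for all $y\in\Delta_n$. If $x$ is a minimizer, take $\lambda=x^\top\nabla f(x)$. Then $[\beta]_i=\nabla f(x)^\top(e_i-x)\ge0$ and $\beta^\top x=0$, which gives \eqref{eq:x1}.
\end{proof}

\begin{corollary}\label{cor:saddle}
The point $x$ is a strict saddle of \eqref{P} exactly when $z$ is a strict saddle of \eqref{Q} whose multiplier gives $\beta\ge0$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:x1} is \eqref{eq:z1} together with $\beta\ge0$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
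The informal theorem in the introduction of \citet{LMY}, unlike their Theorem~1, also asserts a correspondence of strict saddles, without the condition $\beta\ge0$. That condition cannot be dropped. Take $n=2$, $f(x)=[x]_1$ and $z=x=e_1$. Then $\lambda=1$ and $\beta=-e_2$, so $z$ is a strict saddle while $x$ is not a first-order KKT point. This is an instance of the known mismatch between first-order points \citep{BP,LKB}.
\end{remark}

\section{Non-degeneracy}

At any first-order KKT point of \eqref{Q}, taking determinants in \eqref{eq:factor} shows that the nonzero eigenvalues of $B+C$ are those of $B$ together with those of $C$, counted with multiplicity. In particular,
\begin{equation}
\rank(B+C)=\rank B+\rank C. \label{eq:rank}
\end{equation}
This reduces the strict version of Theorem~\ref{thm:main} to a dimension count.

\begin{definition}
A second-order KKT point $x$ of \eqref{P} is \emph{non-degenerate} if $[\beta]_i>0$ whenever $[x]_i=0$, and \eqref{eq:x2} is strict for $u\ne0$. A second-order KKT point $z$ of \eqref{Q} is \emph{non-degenerate} if \eqref{eq:z2} is strict for $d\neq0$.
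\end{definition}

\begin{theorem}
The point $x$ is a non-degenerate second-order KKT point of \eqref{P} if and only if $z$ is one of \eqref{Q}.
\end{theorem}

The forward implication is Theorem~2 of \citet{LMY}. For the orthant, both implications appear in \citet[Theorem~2.4]{DW}.

\begin{proof}
By Theorem~\ref{thm:main} we may assume that both are second-order KKT points. If $x$ has $s$ nonzero entries, then $\rank B\le n-s$ and $\rank C\le\dim U=s-1$. Non-degeneracy of $x$ means that both bounds are attained. By \eqref{eq:rank} this is equivalent to $\rank(B+C)=n-1$, which is non-degeneracy of $z$.
\end{proof}

\section{Extensions}\label{sec:ext}

Let $f$ and finitely many functions $c_j$ be twice continuously differentiable, and consider the pair
\begin{align}
&\operatorname*{minimize}_{x\ge0}\ f(x)&&\text{s.t.}\quad c_j(x)=0\ \ (j\in\mathcal E),\quad c_j(x)\ge0\ \ (j\in\mathcal I), \tag{$\mathrm{P}'$}\label{Pp}\\
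&\operatorname*{minimize}_{z\in\R^n}\ f(z\odot z)&&\text{s.t.}\quad c_j(z\odot z)=0\ \ (j\in\mathcal E),\quad c_j(z\odot z)\ge0\ \ (j\in\mathcal I). \tag{$\mathrm{Q}'$}\label{Qp}
\end{align}
As before, a KKT point is second-order if, for some choice of KKT multipliers, the Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to the gradients of all active constraints. The next result is the substitution form of \citet[Theorem~3.3]{DW}. It needs no constraint qualification.

\begin{theorem}
The point $x=z\odot z$ is a second-order KKT point of \eqref{Pp} if and only if $z$ is one of \eqref{Qp}.
\end{theorem}

\begin{proof}
Fix multipliers $\lambda_j$. Feasibility, and the conditions $\lambda_j\ge0$ and $\lambda_jc_j(x)=0$ for $j\in\mathcal I$, are the same in both problems. Put $F=f-\sum_j\lambda_jc_j$ and $\beta=\nabla F(x)$, and let $A$ have the rows $\nabla c_j(x)^\top$ for which $c_j(x)=0$. The remaining conditions are \eqref{eq:x1}--\eqref{eq:z2} with $F$ in place of $f$, with $\ker(AZ)$ in place of $z^\perp$, and with
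\[
U=\range Z\cap\ker A=Z\ker(AZ).
\]
Let $P$ be the orthogonal projection onto $\ker(AZ)$, so that $ZP$ again has range $U$, and define $B$ and $C$ as before. Both complementarity conditions say $ZB=0$, which puts the range of $B$ in $\ker(AZ)$. Hence $PB=BP=B$ and $BC=0$, and \eqref{eq:factor} finishes the proof as in Theorem~\ref{thm:main}.
\end{proof}

The single constraints $1-1_n^\top x\ge0$ and $a^\top x-1=0$ give the theorems of \citet[Section~8]{LMY} for the unit simplex and the weighted simplex, respectively.

\section{Conclusion}

At a first-order KKT point on the sphere, the Hessian is the sum of one matrix that records the multipliers and another that records the curvature of $f$ along a face of the simplex. Their product is zero, so neither can hide a negative eigenvalue of the other. This one fact yields both directions of the second-order correspondence, its non-degenerate form, and its extension to other constraints.

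\end{document}
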